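\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\herm}{^{\mathsf H}}
\newcommand{\itrans}{^{-\mathsf T}}
\newcommand{\conj}[1]{\overline{#1}}
\newcommand{\ui}[1]{\|#1\|_{\mathrm{ui}}}
\renewcommand{\Re}{\mathrm{Re}}
\renewcommand{\Im}{\mathrm{Im}}

\title{Condition-Free Structured Backward Errors for the\\ Definite Bethe--Salpeter Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rounding errors of the Cholesky based solver for definite Bethe--Salpeter eigenvalue problems can be read as a structured perturbation of the Hamiltonian. We ask how large this perturbation has to be. We first prove two sharp inverse perturbation bounds, with constant one, for prescribing the spectrum. They imply that the computed eigenvalues, whenever the solver runs to completion, are exact for a problem in which only the diagonal blocks have changed, by an amount of the order of the unit roundoff $u$. The computed eigenvectors are not stable in general. We give a deterministic $O(n^3)$ correction in working precision, after which every eigenvector is within relative distance $O(u)$ of an exact, exactly normalized eigenvector of one definite Hamiltonian. This Hamiltonian has the computed eigenvalues and is within relative distance $O(u)$ of the input. The analysis assumes standard floating point arithmetic and backward stable dense kernels, and a shift of relative size $O(u)$ is used for numerically singular input. The constants are polynomial in $n$ and involve neither condition numbers nor eigenvalue gaps.

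\medskip
\textbf{Keywords:} Bethe--Salpeter equation, structured backward error, symplectic eigenvalues, Williamson normal form, rounding error analysis
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Optical excitations of molecules and solids are commonly modelled by the Bethe--Salpeter equation. After discretization, the excitation energies and states are the eigenvalues and eigenvectors of a \emph{Bethe--Salpeter Hamiltonian}
\begin{equation}
\label{eq:H}
H=H(A,B)=\begin{bmatrix} A & B \\ -\conj B & -\conj A \end{bmatrix},
\qquad A=A\herm,\quad B=B\trans\in\mathbb C^{n\times n}.
\end{equation}
We call $H$ \emph{definite} if $\diag\{I,-I\}H$ is positive definite, as it is for most physical systems. Shao, da Jornada, Yang, Deslippe, and Louie~\cite[Theorem 3]{SJYDL} showed that a definite $H$ has a decomposition
\begin{equation}
\label{eq:decomp}
H=X\begin{bmatrix}\Lambda&\\&-\Lambda\end{bmatrix}Y\herm,\quad
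X=\begin{bmatrix} X_1 & \conj X_2 \\ X_2 & \conj X_1 \end{bmatrix},\quad
Y=\begin{bmatrix} X_1 & -\conj X_2 \\ -X_2 & \conj X_1 \end{bmatrix},\quad
Y\herm X=I,
\end{equation}
with $\Lambda=\diag\{\lambda_1,\dots,\lambda_n\}$ and all $\lambda_j>0$. Quantities such as the absorption spectrum are sums over all eigenpairs. One therefore wants the computed eigenpairs to belong, all together, to a single Hamiltonian of the form~\eqref{eq:H} close to $H$.

The algorithm of~\cite{SJYDL} computes~\eqref{eq:decomp} from a real Cholesky factor $L$ and a skew-symmetric eigenvalue problem. It has since been implemented for large parallel machines~\cite{PMVDB}. Its authors explain why it preserves structure: an error in the skew-symmetric matrix can be attributed to $L$, and an error in $L$ can be attributed to $A$ and $B$. They do not estimate the size of the resulting perturbation. In fact, an error of the order of the unit roundoff $u$ may require a change of order $\sqrt u$ in $L$; see Section~\ref{sec:examples}. This raises the question studied here. \emph{Is the structured backward error of order $u$ regardless of conditioning, and if not, can it be made so in working precision?}

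Several lines of work come close to this question. Xu~\cite{Xu} obtained more accurate eigenvalues by working directly on a factor, and Benner and Penke~\cite{BP} compared the first order eigenvalue errors of several Bethe--Salpeter solvers. For symmetric--definite pencils, the analyses in~\cite{Chandrasekaran,DHT,Stewart} bound the residual of each eigenpair. These bounds allow a different perturbation for each eigenpair and do not concern the structure~\eqref{eq:H}. Tisseur~\cite{Tisseur} proved structured backward stability of Jacobi-like methods for Hamiltonian matrices that are also symmetric or skew-symmetric, which among definite problems covers $B=0$. The method of Chu, Liu, and Mehrmann~\cite{CLM} for real Hamiltonian matrices excludes purely imaginary eigenvalues, whereas the real form of a definite $H$ has no others. Reorthogonalization in the indefinite inner product gives $\|Y\herm X-I\|=O(u)\|X\|^2$ under suitable conditions~\cite{ROS,SS}, but this estimate does not control the effect on $H$. We are not aware of an earlier condition-free structured error bound for the whole decomposition~\eqref{eq:decomp}.

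In this paper, we show that the answer is different for eigenvalues and for eigenvectors. For a definite $H(A,B)$, any symmetric $B'$, and any positive diagonal $\Lambda'$, we find $A'$ such that $H(A',B')$ is definite, has the eigenvalues $\pm\lambda_j'$, and satisfies
\[
\|A'-A\|_F^2\le\|B'-B\|_F^2+\|\Lambda'-\Lambda\|_F^2 .
\]
For $B'=B$ we obtain $\ui{A'-A}\le\ui{\Lambda'-\Lambda}$ in every unitarily invariant norm. It follows that the spectrum computed by the algorithm of~\cite{SJYDL}, when it runs to completion, has a structured backward error of order $u$. This error can be placed entirely in $A$, the block retained by the Tamm--Dancoff approximation.

The computed eigenvectors, in contrast, can have large residuals. Our main result, Theorem~\ref{thm:main}, shows that a correction costing $O(n^3)$ operations in working precision removes this defect. With backward stable kernels, and a shift of order $u\|H\|$ if the input is numerically singular, there is one definite Hamiltonian within $O(u)\|H\|$ of $H$ whose exact decomposition~\eqref{eq:decomp} has the computed eigenvalues and, to relative accuracy $O(u)$ in each column, the computed eigenvectors. This is structured stability in the mixed forward--backward sense~\cite{Higham}.

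Section~\ref{sec:properties} proves the perturbation bounds. Section~\ref{sec:algorithms} presents the algorithms and their error analysis. Section~\ref{sec:examples} gives two examples, worked by hand, that show why the correction is needed.

\section{Properties of definite Bethe--Salpeter spectra}
\label{sec:properties}

Throughout, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\ui{\cdot}$ is an arbitrary unitarily invariant norm.

\subsection{Relation to Williamson's normal form}

We recall the real formulation from~\cite{SS,SJYDL}. Let
\[
J=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad
Q=\frac1{\sqrt2}\begin{bmatrix}I&-\mi I\\I&\mi I\end{bmatrix},\qquad
M=\begin{bmatrix} \Re(A+B) & \Im(A-B) \\ -\Im(A+B) & \Re(A-B) \end{bmatrix}.
\]
Then $Q\herm HQ=-\mi JM$. The map $H\mapsto M$ is a real linear, norm preserving bijection onto the real symmetric matrices of order $2n$, and $H$ is definite exactly when $M$ is positive definite. The decomposition~\eqref{eq:decomp} is equivalent to Williamson's normal form
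\begin{equation}
\label{eq:williamson}
M=SDS\trans,\qquad D=\diag\{\Lambda,\Lambda\},\qquad S\trans JS=J,
\end{equation}
through $X=QS\itrans Q\herm$ and $Y=QSQ\herm$. Here $S$ is real, and the last condition says that it is \emph{symplectic}. Explicitly,
\begin{equation}
\label{eq:X}
X_1=\tfrac12\bigl(S_{11}+S_{22}+\mi(S_{12}-S_{21})\bigr),\qquad
X_2=\tfrac12\bigl(S_{22}-S_{11}-\mi(S_{12}+S_{21})\bigr).
\end{equation}
For any real $S$, symplectic or not, the $j$th column $x_j$ of the matrix $X$ defined by~\eqref{eq:X} satisfies
\begin{equation}
\label{eq:colnorm}
2\|x_j\|^2=\|Se_j\|^2+\|Se_{n+j}\|^2,\qquad 1\le j\le n .
\end{equation}

For real symmetric $C$, put $C_\pm=(C\pm J\trans CJ)/2$. These are the parts of $C$ that commute and anticommute with $J$, and they are orthogonal in the trace inner product. In particular,
\[
M_+=\widetilde A:=\begin{bmatrix} \Re A & \Im A \\ -\Im A & \Re A \end{bmatrix},\qquad
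M_-=\widetilde B:=\begin{bmatrix} \Re B & -\Im B \\ -\Im B & -\Re B \end{bmatrix}.
\]
The singular values of $\widetilde A$ and $\widetilde B$ are those of $A$ and $B$, each repeated twice. The quadratic form
\[
q(C)=\tr(J\trans CJC)=\|C_+\|_F^2-\|C_-\|_F^2
\]
satisfies $q(SCS\trans)=q(C)$ for symplectic $S$, by cyclicity of the trace. Taking $C=D$ gives
\begin{equation}
\label{eq:pyth}
\|A\|_F^2=\|B\|_F^2+\|\Lambda\|_F^2 .
\end{equation}

\subsection{Prescribing the spectrum}

The eigenvalues of a definite $H$ can be very sensitive. They satisfy a H\"older bound with exponent $1/2$~\cite{BJ} and a Lipschitz bound involving the condition number of $M$, but no uniform Lipschitz bound~\cite{ISW}. We need the opposite direction: how far must $H$ move to acquire a given spectrum? Replacing $\Lambda$ by $\Lambda'$ in~\eqref{eq:williamson} gives only the bound $\|S\|^2\|\Lambda'-\Lambda\|$. We remove the factor $\|S\|^2$ by letting the eigenvectors move too, using the standard device of lifting a path by a differential equation.

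\begin{theorem}
\label{thm:frob}
Let $H(A,B)$ be definite, with $\Lambda$ as in~\eqref{eq:decomp}. For every complex symmetric $B'$ and every positive diagonal $\Lambda'$, there is a Hermitian $A'$ such that $H(A',B')$ is definite, has the eigenvalues $\pm\lambda_j'$, and
\begin{equation}
\label{eq:frob}
\|A'-A\|_F^2\le\|B'-B\|_F^2+\|\Lambda'-\Lambda\|_F^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $D(t)$, $0\le t\le1$, be the line segment from $\diag\{\Lambda,\Lambda\}$ to $\diag\{\Lambda',\Lambda'\}$, with constant derivative $\dot D$. Let $\mathcal P$ be the space of real symmetric matrices that anticommute with $J$. If $S$ is symplectic and $0\ne\Psi\in\mathcal P$, then $q(S\Psi S\trans)=-\|\Psi\|_F^2<0$, so $(S\Psi S\trans)_-\ne0$. Thus $\Psi\mapsto(S\Psi S\trans)_-$ is a bijection of $\mathcal P$. There is therefore a unique $\Psi(S)\in\mathcal P$, smooth in $S$, such that
\[
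\bigl(S(\dot D+\Psi(S))S\trans\bigr)_-=\widetilde{B'}-\widetilde B .
\]
Define $\Theta(S,t)$ by the Lyapunov equation $\Theta D(t)+D(t)\Theta=\Psi(S)$. Since $D(t)$ is positive definite and commutes with $J$, the solution is unique and lies in $\mathcal P$. Hence $\Theta\trans J+J\Theta=0$, and $\dot S=S\,\Theta(S,t)$ is a smooth differential equation on the symplectic group. We start it at the matrix $S$ in~\eqref{eq:williamson}.

The matrix $M(t)=S(t)D(t)S(t)\trans$ satisfies $\dot M=S(\dot D+\Psi)S\trans$. Consequently $\dot M_-=\widetilde{B'}-\widetilde B$, and the invariance of $q$ gives
\begin{equation}
\label{eq:speed}
\|\dot M_+\|_F^2=\|\dot M_-\|_F^2+\|\dot D\|_F^2-\|\Psi\|_F^2
\le2\|B'-B\|_F^2+2\|\Lambda'-\Lambda\|_F^2 .
\end{equation}
In particular $M(t)$ stays bounded, and so does $\|S(t)\|^2\le\|M(t)\|\,\|D(t)^{-1}\|$. As the symplectic group is closed, the solution exists on $[0,1]$. The matrix $M(1)$ corresponds to a definite $H(A',B')$ with the required eigenvalues. Integrating $\dot M_+$ and using~\eqref{eq:speed} proves~\eqref{eq:frob}.
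\end{proof}

The bound is attained at every definite $H$. Indeed, for $B'=tB$ and $\Lambda'=t\Lambda$ with $t>0$, equation~\eqref{eq:pyth} forces $\|A'\|_F=t\|A\|_F$, and the triangle inequality gives the reverse of~\eqref{eq:frob}.

When $B$ is kept fixed, another lift controls all unitarily invariant norms at once. It relies on the arithmetic--geometric mean inequality of Bhatia and Davis.

\begin{lemma}[\cite{BD}]
\label{lem:agm}
If $P$ is positive definite and $\Theta$ is a matrix of the same size, then $2\ui{P^{1/2}\Theta P^{1/2}}\le\ui{P\Theta+\Theta P}$.
\end{lemma}

\begin{theorem}
\label{thm:ui}
Let $H(A,B)$ be definite, with $\Lambda$ as in~\eqref{eq:decomp}. For every positive diagonal $\Lambda'$, there is a Hermitian $A'$ such that $H(A',B)$ is definite, has the eigenvalues $\pm\lambda_j'$, and
\[
\ui{A'-A}\le\ui{\Lambda'-\Lambda}
\]
for all unitarily invariant norms simultaneously.
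\end{theorem}

\begin{proof}
Let $D(t)$ be as before. On the real nonsingular matrices consider
\[
\dot G=J\trans G\Theta,\qquad G(0)=SD^{1/2},\qquad\text{where}\quad
(G\trans G)\Theta+\Theta(G\trans G)=J\dot D .
\]
The Lyapunov equation has a unique solution $\Theta$, which is skew-symmetric. Therefore
\[
\frac{d}{dt}(G\trans JG)=\Theta G\trans G+G\trans G\Theta=J\dot D,
\]
so that $G\trans JG=JD(t)$. For $M(t)=GG\trans$ and $K=G\Theta G\trans$ we have $\dot M=-(JK+KJ)$. This matrix commutes with $J$, so $M(t)_-$ is constant. By the polar decomposition of $G$ and Lemma~\ref{lem:agm} with $P=G\trans G$,
\[
\ui{\dot M}\le2\ui{K}=2\ui{P^{1/2}\Theta P^{1/2}}\le\ui{\dot D}.
\]
Thus $G$ stays bounded, while $(\det G)^2=\det D(t)$ stays away from zero. The solution therefore exists on $[0,1]$. Since $G(1)D(1)^{-1/2}$ is symplectic, $M(1)$ corresponds to a definite $H(A',B)$ with the required eigenvalues, and $\ui{\widetilde{A'}-\widetilde A}\le\ui{\dot D}$. These two matrices have the singular values of $A'-A$ and $\Lambda'-\Lambda$, each repeated twice. Taking the Ky Fan $2k$-norms and applying Fan's dominance theorem~\cite{Bhatia} finishes the proof.
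\end{proof}

For $B=0$ and equally ordered $\Lambda$ and $\Lambda'$, the Lidskii--Mirsky theorem~\cite{Bhatia} gives the reverse inequality. So this bound is also sharp in every norm.

\section{Algorithms and error analysis}
\label{sec:algorithms}

We write $O(x)$ for a scalar or matrix of norm at most $c(n)x$, where the polynomial $c$ depends only on the kernels used. No higher order terms are neglected. We assume that $u$ is below a fixed inverse polynomial in $n$, and we use the following standard model~\cite{LAPACK,Higham}.
\begin{enumerate}
\item There is no overflow or underflow. A computed product of $C_1$ and $C_2$ has entrywise error at most $O(u)|C_1||C_2|$. Skew-symmetric products are formed from one triangle.
\item The Cholesky factorization of $C$ has backward error $O(u\|C\|)$ when it runs to completion. It does so whenever $\lambda_{\min}(C)$ exceeds a certain $O(u\|C\|)$.
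\item The symmetric and skew-symmetric eigensolvers and the SVD are backward stable. That is, each computed orthogonal factor is within $O(u)$ of an orthogonal matrix, and these matrices and the computed values decompose $C+O(u\|C\|)$ exactly.
\item A matrix with singular values in $[1/2,2]$ is inverted with error $O(u)$.
\end{enumerate}
In the skew-symmetric case, the third property is provided by Householder tridiagonalization followed by a bidiagonal SVD~\cite{WG}.

\subsection{The Cholesky based algorithm}

Algorithm~\ref{alg:basic} is the method of~\cite{SJYDL}, written in real arithmetic. In exact arithmetic its output satisfies~\eqref{eq:williamson} with $S=S_0$.

\begin{algorithm}[!ht]
\caption{The algorithm of~\cite{SJYDL}}
\label{alg:basic}
\begin{algorithmic}[1]
\REQUIRE The matrix $M$ of a definite Hamiltonian.
\STATE Factor $M=LL\trans$ by Cholesky's method.
\STATE Decompose $L\trans JL=Z(JD)Z\trans$, with $Z$ orthogonal and $D=\diag\{\Lambda,\Lambda\}$ nonnegative.
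\STATE Set $S_0=(LZ)D^{-1/2}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:eig}
Suppose that Algorithm~\ref{alg:basic} runs to completion in floating point arithmetic, so that the computed $\lambda_j$ are positive. Then the numbers $\pm\lambda_j$ are the exact eigenvalues of a definite Hamiltonian $H(A',B)$ with $A'-A=O(u\|H\|)$.
\end{theorem}

\begin{proof}
For the computed $L$, the matrix $LL\trans=M+O(u\|H\|)$ corresponds to a definite Hamiltonian $H(A_1,B_1)=H+O(u\|H\|)$. Its eigenvalues are those of the Hermitian matrix $-\mi L\trans JL$. By Weyl's inequality they differ from the computed ones, after sorting, by $O(u\|H\|)$. Now apply Theorem~\ref{thm:frob} to $H(A_1,B_1)$, with $B'=B$ and with the computed $\Lambda$ as $\Lambda'$.
\end{proof}

\subsection{Correcting the eigenvectors}

The computed $S_0$ reproduces $M$ well, but it need not be close to a symplectic matrix. We look for $T$ such that $TS_0$ is symplectic and $TMT\trans$ is close to $M$. With $F=S_0JS_0\trans$, the first requirement reads $T\trans JT=-F^{-1}$. For orthogonal $V$ and $K=V\trans JV$, direct multiplication shows that
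\begin{equation}
\label{eq:T}
T=I+J\trans VUV\trans\quad\Longrightarrow\quad
T\trans JT=J+V(U-U\trans+U\trans KU)V\trans .
\end{equation}
It thus suffices to solve
\begin{equation}
\label{eq:U}
U-U\trans+U\trans KU=E
\end{equation}
with $E=-V\trans(F^{-1}+J)V$.

Two choices make this stable. First, we take for $V$ the eigenvectors of $M$, ordered by decreasing eigenvalue, and require $U$ to be strictly upper triangular. Large entries of $U$ then multiply only small eigenvalues of $M$. Second, we form $F$ in the basis of left singular vectors of $S_0$. This has no effect in exact arithmetic. In floating point arithmetic it allows the cancellation in $F$ to be attributed to small changes in the individual eigenvectors. The result is Algorithm~\ref{alg:main}. Its optional shift plays the same role as the one in shifted Cholesky QR~\cite{FKNYY}.

\begin{algorithm}[!ht]
\caption{Corrected algorithm for the definite Bethe--Salpeter eigenvalue problem}
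\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE The matrix $M$ of a definite Hamiltonian, and a shift $\tau\ge0$.
\ENSURE $\Lambda$, $X_1$, and $X_2$.
\STATE Apply Algorithm~\ref{alg:basic} to $M+\tau I$, obtaining $\Lambda$ and $S_0$.
\STATE Compute the matrix $P$ of left singular vectors of $S_0$. Form $R=P\trans S_0$ and then $\Phi=RJR\trans$.
\STATE Compute the eigenvector matrix $V$ of $M+\tau I$, with eigenvalues in nonincreasing order. Form $K=V\trans JV$ and $E=-V\trans(P\Phi^{-1}P\trans+J)V$.
\STATE Solve~\eqref{eq:U} for strictly upper triangular $U$, as in Lemma~\ref{lem:tri}.
\STATE Form $S_0+J\trans VUV\trans S_0$, and obtain $X_1$ and $X_2$ from it by~\eqref{eq:X}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
In the model above there are polynomials $c_0(n)$ and $c_1(n)$ with the following property. Let $H$ be definite, and let $0\le\tau\le\|H\|$ satisfy
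\begin{equation}
\label{eq:shift}
\lambda_{\min}(M)+\tau\ge c_0u\|H\|.
\end{equation}
Then Algorithm~\ref{alg:main} runs to completion, and there is a definite Bethe--Salpeter Hamiltonian $H'$ with
\[
\|H'-H\|\le\tau+c_1u\|H\|
\]
that has an exact decomposition~\eqref{eq:decomp} in which $\Lambda$ is the computed matrix. The columns $x_j$ of $X$ in this decomposition and the computed eigenvectors $\hat x_j$ satisfy
\[
\|\hat x_j-x_j\|\le c_1u\|x_j\|\qquad\text{for every }j .
\]
\end{theorem}

Provided $c_0u\le1$, the shift $\tau=c_0u\|H\|$ is admissible for every definite $H$. If the condition number of $M$ is at most $1/(c_0u)$, one may take $\tau=0$.

The proof needs two lemmas. The first deals with the quadratic equation.

\begin{lemma}
\label{lem:tri}
Let $K$ and $E$ be real skew-symmetric matrices of order $2n$, with $\|K\|=1$ and $\|E\|_F\le1/(32n)$. Then~\eqref{eq:U} has a unique strictly upper triangular solution with $\|U\|\le1/2$, and
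\begin{equation}
\label{eq:Ucol}
\|Ue_j\|\le2\|E_{1:j-1,\,j}\|\qquad\text{for every }j.
\end{equation}
From data $K+O(u)$ and $E+O(u)$, one can compute $U+O(u)$ in $O(n^3)$ floating point operations.
\end{lemma}

\begin{proof}
Both sides of~\eqref{eq:U} are skew-symmetric, so only the entries above the diagonal matter. In column $j$ they read
\begin{equation}
\label{eq:rec}
(I+U\trans K)_{1:j-1,\,1:j-1}\;U_{1:j-1,\,j}=E_{1:j-1,\,j}.
\end{equation}
The coefficient matrix involves only the first $j-1$ columns of $U$. If these satisfy~\eqref{eq:Ucol}, it is within $2\|E\|_F\le1/(16n)$ of the identity. Hence column $j$ is determined and satisfies~\eqref{eq:Ucol} too. This proves existence by induction.

Write $f(U)$ for the left side of~\eqref{eq:U}. For strictly upper triangular $U$ and $U'$ of norm at most $1/2$,
\begin{equation}
\label{eq:lip}
\|f(U)-f(U')\|_F\ge\bigl(\sqrt2-\|U\|-\|U'\|\bigr)\|U-U'\|_F\ge(\sqrt2-1)\|U-U'\|_F ,
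\end{equation}
which proves uniqueness.

Row $i$ of $I+U\trans K$ costs $O(n^2)$ operations once column $i$ of $U$ is known. The matrices in~\eqref{eq:rec} are nested leading principal submatrices, so their LU factorizations without pivoting are obtained by bordering, in $O(n^2)$ operations each.

In floating point arithmetic, suppose that the columns of $\hat U$ computed so far satisfy~\eqref{eq:Ucol} for the perturbed data. The next computed coefficient matrix is then within $1/(8n)$ of the identity, and so is diagonally dominant. Gaussian elimination without pivoting is backward stable for such matrices~\cite[Chapter 9]{Higham}. The next column therefore solves~\eqref{eq:rec} with $O(u)$ changes in the matrix and the right side, and the induction continues. At the end $\|\hat U\|\le1/2$ and $f(\hat U)=E+O(u)$. Now~\eqref{eq:lip} gives $\hat U=U+O(u)$.
\end{proof}

For the rest of this subsection we assume the hypotheses of Theorem~\ref{thm:main}. All estimates are homogeneous, so we take $\|H\|=\|M\|=1$. Put
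\[
\delta=\lambda_{\min}(M)+\tau\le2,\qquad \eta=u/\delta\le1/c_0 .
\]
We shall need finitely many quantities of size $O(\eta)$ to be smaller than given inverse polynomials in $n$. This is what determines $c_0$. The constants in $O(\cdot)$ do not depend on it.

The symbols $L$, $D$, $S_0$, $R$, and $\Phi$ now denote computed matrices. The symbols $Z$, $P$, and $V$ denote the exactly orthogonal matrices supplied by the model.

By~\eqref{eq:shift} the Cholesky factorization succeeds, with $LL\trans=M+\tau I+O(u)$. Also $Z(JD)Z\trans=L\trans JL+O(u)$. Since $\sigma_{\min}(L\trans JL)\ge\sigma_{\min}(L)^2$, the diagonal entries of $D$ are at least $\delta/2$. The matrix $G_0=S_0D^{1/2}$ equals $LZ+O(u)$, and hence
\begin{equation}
\label{eq:G}
G_0G_0\trans=M+\tau I+O(u),\qquad G_0\trans JG_0=JD+O(u).
\end{equation}
It follows that $S_0\trans JS_0=J+O(\eta)$. Using $S_0^{-1}=(S_0\trans JS_0)^{-1}S_0\trans J$, we obtain
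\begin{equation}
\label{eq:S0}
S_0=O(\delta^{-1/2}),\qquad S_0^{-1}=O(\delta^{-1/2}).
\end{equation}
To measure errors eigenvector by eigenvector, let
\[
\nu_j^2=\|S_0e_j\|^2+\|S_0e_{n+j}\|^2,\qquad
N=\diag\{\nu_1,\dots,\nu_n,\nu_1,\dots,\nu_n\}.
\]
Then $NJ=JN$, $S_0=O(1)N$, $N=O(\|S_0\|)$, and $ND^{1/2}=O(1)$.

The usual bound on the rounding error in $\Phi$ is $O(u\|S_0\|^2)$, which is too large for our purpose. The second lemma moves this error into $S_0$.

\begin{lemma}
\label{lem:gram}
There is a matrix $S_1=S_0+O(u)N$ such that $S_1JS_1\trans=P\Phi P\trans+O(u)$.
\end{lemma}

\begin{proof}
The computed SVD satisfies $P\Gamma P_2\trans=S_0+O(u\|S_0\|)$, where $P_2$ is orthogonal and $\Gamma=\diag\{\gamma_1,\dots,\gamma_{2n}\}$ with $\gamma_1\ge\dots\ge\gamma_{2n}$. By~\eqref{eq:S0}, both $\Gamma$ and $\Gamma^{-1}$ are $O(\delta^{-1/2})$. The error in a matrix product is small column by column, so
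\[
R=P\trans S_0+O(u)N=\Gamma R_0,\qquad R_0=P_2\trans+O(\eta).
\]
In particular, row $i$ of $R$ has norm at most $2\gamma_i$. The rounding error in $\Phi_{ij}$ is therefore $O(u\gamma_i\gamma_j)$, that is,
\[
\Phi=RJR\trans+\Gamma E_1\Gamma,\qquad E_1=-E_1\trans=O(u).
\]

Let $C=R_0R_0\trans=I+O(\eta)$, so that $\|C-I\|\le1/5$. For strictly upper triangular $U_1$,
\[
\|U_1\trans C-CU_1\|_F\ge(\sqrt2-2/5)\|U_1\|_F\ge\|U_1\|_F .
\]
By a dimension count, $U_1\mapsto U_1\trans C-CU_1$ is a bijection onto the skew-symmetric matrices. Let $U_1=O(u)$ be the preimage of $E_1$, and set
\[
R_1=\Gamma(R_0+U_1\trans R_0J\trans)=R+(\Gamma U_1\trans\Gamma^{-1})RJ\trans .
\]
The nonzero entries of $\Gamma U_1\trans\Gamma^{-1}$ are $(\gamma_j/\gamma_i)(U_1)_{ij}$ with $i<j$, so this matrix is $O(u)$. Moreover $RJ\trans=O(1)N$, because $N$ commutes with $J$. Thus $R_1=R+O(u)N$. Finally,
\[
R_1JR_1\trans=RJR\trans+\Gamma(U_1\trans C-CU_1)\Gamma
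+\Gamma U_1\trans R_0JR_0\trans U_1\Gamma=\Phi+O(u^2/\delta).
\]
Since $u^2/\delta\le u$, the matrix $S_1=PR_1$ has both required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $S_1$ from Lemma~\ref{lem:gram} and put $G=S_1D^{1/2}$. As $ND^{1/2}=O(1)$, we have $G=G_0+O(u)$, so $G$ also satisfies~\eqref{eq:G}. The spectral decomposition in step~3 gives
\[
V\Sigma^2V\trans=M+\tau I+O(u)=GG\trans+O(u),
\]
where $\Sigma=\diag\{\sigma_1,\dots,\sigma_{2n}\}$ and $\sigma_1\ge\dots\ge\sigma_{2n}\ge\sqrt{\delta/2}$. Hence $Z_1=\Sigma^{-1}V\trans G$ satisfies $Z_1Z_1\trans=I+O(\eta)$. In particular $G$ is nonsingular, and
\[
G^{-1}V=Z_1^{-1}\Sigma^{-1}=O(1)\Sigma^{-1}.
\]

From now on let $F=S_1JS_1\trans$. The second relation in~\eqref{eq:G} yields
\[
-F^{-1}=S_1\itrans JS_1^{-1}=G\itrans(JD)G^{-1}=J+G\itrans O(u)G^{-1}.
\]
Therefore the skew-symmetric matrix $E=-V\trans(F^{-1}+J)V$ is graded:
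\begin{equation}
\label{eq:graded}
E=\Sigma^{-1}O(u)\Sigma^{-1}=O(\eta).
\end{equation}
It follows that $F$ and $\Phi=P\trans FP+O(u)$ have their singular values in $[1/2,2]$. So step~3 computes $E+O(u)$ and $K+O(u)$, where $K=V\trans JV$. By Lemma~\ref{lem:tri}, step~4 computes $U+O(u)$, where $U=O(\eta)$ solves~\eqref{eq:U} exactly for these $E$ and $K$.

Define $T$ by~\eqref{eq:T} and let $S=TS_1$. Then $T\trans JT=J+VEV\trans=S_1\itrans JS_1^{-1}$, so $S$ is exactly symplectic. Thus $M'=SDS\trans$ corresponds to a definite Hamiltonian $H'$ with the computed eigenvalues, whose eigenvectors are given by~\eqref{eq:X}.

We next bound $M'-M$. For $i<j$, \eqref{eq:graded} gives $E_{ij}=O(u/\sigma_j^2)$. Hence $Ue_j=O(u/\sigma_j^2)$ by~\eqref{eq:Ucol}, which means that $U\Sigma^2=O(u)$. Consequently
\begin{align*}
M'=TGG\trans T\trans
&=(V+J\trans VU)\Sigma^2(V+J\trans VU)\trans+O(u)\\
&=V\Sigma^2V\trans+O(u)=M+\tau I+O(u).
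\end{align*}
This proves the bound on $\|H'-H\|=\|M'-M\|$.

In step~5, $S_0$ is multiplied from the left by bounded matrices that are known to within $O(u)$. The computed matrix is therefore $TS_0+O(u)N=S+O(u)N$. By~\eqref{eq:colnorm}, and allowing for the rounding errors in~\eqref{eq:X}, we get $\hat x_j-x_j=O(u\nu_j)$ for $j\le n$. On the other hand $S=S_0+O(\eta)N$, so~\eqref{eq:colnorm} gives $\|x_j\|\ge\nu_j/2$. This proves the eigenvector bound for $j\le n$. The other columns of $X$, and those of $Y$, arise from these by conjugation, reordering, and sign changes.
\end{proof}

For $\tau=O(u\|H\|)$, Theorem~\ref{thm:main} immediately gives small residuals and biorthogonality:
\[
\|H\hat x_j-\lambda_j\hat x_j\|=O(u)\|H\|\|\hat x_j\|,\qquad
|(\hat Y\herm\hat X-I)_{ij}|=O(u)\|\hat y_i\|\|\hat x_j\|.
\]
It also controls the spectral projectors from which the absorption spectrum is built. Since $\sum_{j\le n}\lambda_j\|x_j\|^2=\tr(M')/2$ by~\eqref{eq:colnorm}, we have
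\[
\sum_{j=1}^n\lambda_j\|\hat x_j\hat y_j\herm-x_jy_j\herm\|=O(u\|H\|).
\]

\subsection{Real problems}

Call a $2\times2$ block matrix \emph{even} if its off-diagonal blocks vanish, and \emph{odd} if its diagonal blocks vanish. A Hamiltonian is real exactly when $M$ is even. In that case $L=\diag\{L_1,L_2\}$, and step~2 of Algorithm~\ref{alg:basic} is the SVD of $L_1\trans L_2$, as in the real solver of~\cite{SJYDL}.

\begin{theorem}
\label{thm:real}
Under the hypotheses of Theorem~\ref{thm:main}, let $H$ be real, and let all factorizations and the inversion in Algorithm~\ref{alg:main} be performed on the nonzero $n\times n$ blocks. Then $H'$ and $X$ can be taken real.
\end{theorem}

\begin{proof}
Leave the columns of $P$ and $V$ in their blocks, and understand ``triangular'' with respect to the orders obtained by sorting the $\gamma_j$ and the $\sigma_j$, respectively. The preceding proofs are unchanged. The matrices $S_0$, $P$, $V$, $R$, and $C$ are even, while $J$, $K$, $\Phi$, and $E_1$ are odd. Let $\Pi=\diag\{I,-I\}$. Then $-\Pi U_1\Pi$ solves the same equation as $U_1$, so $U_1$ is odd by uniqueness. Hence $S_1$ is even and $E$ is odd. In the same way, uniqueness in Lemma~\ref{lem:tri} shows that $U$ is odd. Thus $T$, $S$, and $M'$ are even.
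\end{proof}

\subsection{Implementation}

The correction adds one SVD, one symmetric spectral decomposition, one well conditioned inversion, a fixed number of matrix products, and the recurrence~\eqref{eq:rec}. All of these are real and of order $2n$. With the usual cubic cost for the dense kernels, the total is $O(n^3)$ operations.

Only the recurrence is not a standard library operation, and it can often be skipped. If, in addition to~\eqref{eq:shift}, we have $\lambda_{\min}(M)+\tau\ge\sqrt u\,\|H\|$, then $E=O(\sqrt u)$ by~\eqref{eq:graded}. The strictly upper triangular part of $E$ then solves~\eqref{eq:U} with residual $O(u)$. By~\eqref{eq:lip} it is within $O(u)$ of $U$, so it may be used in step~4.

\section{Examples}
\label{sec:examples}

The first example shows that a backward stable eigensolver does not suffice to make $L$ or $S_0$ accurate. Let $0<u\le\delta\le1$, $A=\diag\{1,\delta\}$, and $B=0$, so that $L=M^{1/2}$. Suppose that the skew-symmetric eigensolver returns $Z=I$ and $\Lambda=\diag\{1,\delta+u\}$, which has backward error $u$.

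Any $L'$ with $(L')\trans JL'=JD$ has $|\det L'|=\delta+u$. With $e=\|L'-L\|$, Weyl's inequality for singular values gives $(1+e)(\sqrt\delta+e)\ge\sqrt{\delta+u}$, whence
\[
e\ge\frac{u}{6\sqrt{\delta+u}} .
\]
For $\delta$ comparable to $u$, the change in $L$ must thus be of order $\sqrt u$. Furthermore, $S_0=\diag\{1,s,1,s\}$ with $s^2=\delta/(\delta+u)$. Since $\|S_0\|=1$ and $\|S_0\trans JS_0-J\|=u/(\delta+u)$, the distance from $S_0$ to the symplectic group is at least $u/(6\delta)$. So the conclusion of Theorem~\ref{thm:main} fails for Algorithm~\ref{alg:basic} in our model.

With $V=[e_1,e_3,e_2,e_4]$, the correction is $T=\diag\{1,1,1,1+u/\delta\}$. It produces the symplectic matrix $S=\diag\{1,s,1,1/s\}$, and
\[
SDS\trans-M=(2u+u^2/\delta)\,e_4e_4\trans .
\]
The eigenvectors have moved by about $u/\delta$, while $M$ has moved by at most $3u$.

The second example shows a large residual in IEEE double precision, $u=2^{-53}$, even when the eigensolver returns correctly rounded results. Let $\varepsilon=2^{-20}$, $B=0$, and
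\[
A=\begin{bmatrix}\varepsilon^2&\varepsilon\\\varepsilon&2\end{bmatrix}=L_1L_1\trans,\qquad
L_1=\begin{bmatrix}\varepsilon&0\\1&1\end{bmatrix}.
\]
Both $L=\diag\{L_1,L_1\}$ and $L\trans JL$ are computed exactly. Take $Z$ block diagonal, each block being the rounded eigenvector matrix of $L_1\trans L_1$. Let $z$ be the column for the small eigenvalue $\lambda\approx\varepsilon^2/2$. Its entries are within $10^{-11}$ of $1/\sqrt2$ and $-1/\sqrt2$. They are integer multiples of $u$, and $z_1+z_2=ku$ with $|k|<3000$.

Before scaling, the computed eigenvector of $A$ is $x=L_1z=(\varepsilon z_1,ku)\trans$. As $\varepsilon^2=8192u$, the second entry of $Ax-\lambda x$ is
\[
\varepsilon^2z_1+(2-\lambda)ku=(5792.618\ldots+2k)\,u,
\]
whose modulus exceeds $0.6u$. With $\|x\|<0.71\varepsilon$ and $\|A\|<2.01$, we find
\[
\frac{\|Ax-\lambda x\|}{\|A\|\,\|x\|}>4\times10^5\,u .
\]
The final scaling changes each entry of $x$ by a relative amount of order $u$ and does not affect this estimate. The factor $4\times10^5$ is about one fifth of the square root of the condition number of $M$. The cancellation here comes from the unpivoted Cholesky factor, whereas the first example does not depend on pivoting.

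\section{Conclusions}
\label{sec:conclusions}

The spectrum of a definite Bethe--Salpeter Hamiltonian can be moved to any other positive spectrum by changing $A$ no more than the eigenvalues change. A companion bound that also lets $B$ vary shows that the Cholesky based solver computes the exact spectrum of a nearby problem with the same $B$. Its eigenvectors are not stable in general. After the correction given here, the whole decomposition is structurally stable in the mixed sense, independently of conditioning and gaps. By~\eqref{eq:williamson}, the same holds for the Williamson normal form of a real positive definite matrix.

Our bounds are worst case bounds with unoptimized polynomial constants, and we have not run numerical experiments. The best practical choice of $\tau$ and the cost of the correction in a parallel code remain to be measured.

\begin{thebibliography}{99}

\bibitem{LAPACK} E.~Anderson et al., \emph{LAPACK Users' Guide}, 3rd ed., SIAM, 1999.

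\bibitem{BP} P.~Benner and C.~Penke, Efficient and accurate algorithms for solving the Bethe--Salpeter eigenvalue problem for crystalline systems, arXiv:2008.08825.

\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{BD} R.~Bhatia and C.~Davis, More matrix forms of the arithmetic-geometric mean inequality, \emph{SIAM J. Matrix Anal. Appl.} 14 (1993), 132--136.

\bibitem{BJ} R.~Bhatia and T.~Jain, On symplectic eigenvalues of positive definite matrices, \emph{J. Math. Phys.} 56 (2015), 112201.

\bibitem{Chandrasekaran} S.~Chandrasekaran, An efficient and stable algorithm for the symmetric-definite generalized eigenvalue problem, \emph{SIAM J. Matrix Anal. Appl.} 21 (2000), 1202--1228.

\bibitem{CLM} D.~Chu, X.~Liu, and V.~Mehrmann, A numerical method for computing the Hamiltonian Schur form, \emph{Numer. Math.} 105 (2007), 375--412.

\bibitem{DHT} P.~I. Davies, N.~J. Higham, and F.~Tisseur, Analysis of the Cholesky method with iterative refinement for solving the symmetric definite generalized eigenproblem, \emph{SIAM J. Matrix Anal. Appl.} 23 (2001), 472--493.

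\bibitem{FKNYY} T.~Fukaya, R.~Kannan, Y.~Nakatsukasa, Y.~Yamamoto, and Y.~Yanagisawa, Shifted Cholesky QR for computing the QR factorization of ill-conditioned matrices, \emph{SIAM J. Sci. Comput.} 42 (2020), A477--A503.

\bibitem{Higham} N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.

\bibitem{ISW} M.~Idel, S.~Soto Gaona, and M.~M. Wolf, Perturbation bounds for Williamson's symplectic normal form, arXiv:1609.01338.

\bibitem{PMVDB} C.~Penke, A.~Marek, C.~Vorwerk, C.~Draxl, and P.~Benner, High performance solution of skew-symmetric eigenvalue problems with applications in solving the Bethe--Salpeter eigenvalue problem, \emph{Parallel Comput.} 96 (2020), 102639.

\bibitem{ROS} M.~Rozlo\v{z}n\'{\i}k, F.~Okulicka-D{\l}u\.{z}ewska, and A.~Smoktunowicz, Cholesky-like factorization of symmetric indefinite matrices and orthogonalization with respect to bilinear forms, \emph{SIAM J. Matrix Anal. Appl.} 36 (2015), 727--751.

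\bibitem{SS} X.~Shan and M.~Shao, A structure-preserving LOBPCG algorithm for the Bethe--Salpeter eigenvalue problem, arXiv:2603.07910.

\bibitem{SJYDL} M.~Shao, F.~H. da Jornada, C.~Yang, J.~Deslippe, and S.~G. Louie, Structure preserving parallel algorithms for solving the Bethe--Salpeter eigenvalue problem, \emph{Linear Algebra Appl.} 488 (2016), 148--167; arXiv:1501.03830.

\bibitem{Stewart} M.~Stewart, Spectral transformation for the dense symmetric semidefinite generalized eigenvalue problem, arXiv:2411.03534.

\bibitem{Tisseur} F.~Tisseur, Stability of structured Hamiltonian eigensolvers, \emph{SIAM J. Matrix Anal. Appl.} 23 (2001), 103--125.

\bibitem{WG} R.~C. Ward and L.~J. Gray, Eigensystem computation for skew-symmetric matrices and a class of symmetric matrices, \emph{ACM Trans. Math. Software} 4 (1978), 278--285.

\bibitem{Xu} H.~Xu, A numerical method for computing an SVD-like decomposition, \emph{SIAM J. Matrix Anal. Appl.} 26 (2005), 1058--1082.

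\end{thebibliography}

\end{document}
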